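\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\D{{\cal D}}
\def\F{{\cal F}}
\def\M{{\cal M}}
\def\N{{\cal N}}
\def\U{{\cal U}}
\def\lin{\mathop{\rm span}\nolimits}
\newcommand{\lat}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Exact convex duality in stochastic integer programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the constraint matrices for which martingale duality stays exact when the decisions in a multistage stochastic linear program must be integers. The duality gap vanishes on every filtered probability space, for all costs and all integer right-hand sides, if and only if the extensive form on one tree with $2T+1$ scenarios is totally unimodular. The property can therefore be decided in polynomial time. A two-stage matrix of any size that is exact for three scenarios is exact for every distribution, and two scenarios are not enough. The exact matrices are described explicitly in terms of totally unimodular blocks glued along complete graphs. With one decision per date, their rows are paths in a tree that grows by one edge per date, and this structure is necessary even when only the costs are random.
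\end{abstract}

\section{Introduction}

Fix a probability space $(\Omega,\F,P)$ and a filtration $(\F_t)_{t=0}^T$. The subject of this paper is the problem
\begin{equation}\label{p}
\begin{aligned}
&\text{minimize}\quad && E\sum_{t=0}^Tc_t\cdot x_t\quad\text{over }x\in\N_\Z\\
&\text{subject to} && \sum_{t=0}^TA_tx_t+u\le0,\quad l\le x\le r\quad P\text{-a.s.}
\end{aligned}
\end{equation}
Here $\N_\Z$ is the set of adapted processes with $x_t\in\Z^{n_t}$ and $A=[A_0\ \cdots\ A_T]$ is an integer matrix. The costs $c$ are random, and $u$, $l$ and $r$ are random and integer-valued. Without the integrality requirement, \eqref{p} belongs to the convex duality framework of Pennanen~\cite[Example~3]{pen}, and its optimal value is a supremum over nonnegative martingales. We ask for which matrices the same supremum gives the value of the integer problem.

The question is suggested by the one nonconvex problem treated in \cite{pen}. Optimal stopping is the case $A=[1\ \cdots\ 1]$, and \cite[Example~4]{pen} uses a threshold construction to show that its integrality constraints can be dropped. This accounts for the tightness of the martingale bounds of Davis and Karatzas~\cite{dk}, Rogers~\cite{rog} and Haugh and Kogan~\cite{hk}. The convex theory has since been taken much further; see Pennanen and Perkki\"o~\cite{pp12,pp22}. Integer decisions, however, open a duality gap in general; see Car{\o}e and Schultz~\cite{cs}. The gap can be closed with penalties that are nonlinear in the decisions, as in Brown, Smith and Sun~\cite{bss}. Convexity can also be recovered on the cosets of a sparse lattice, as in Eisenbrand and Rothvoss~\cite{er} and Ligthart~\cite{lig}. These results do not tell when ordinary martingale prices suffice.

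For deterministic problems the answer is the theorem of Hoffman and Kruskal~\cite{hok}: the matrix must be totally unimodular, meaning that all its minors are $0$ or $\pm1$. Seymour's theorem~\cite{sey} describes such matrices and leads to a polynomial-time test. Under uncertainty, total unimodularity of $A$ is no longer enough. On a finite scenario tree one can apply the Hoffman--Kruskal theorem to the extensive form. Kong, Schaefer and Ahmed~\cite{ksa} extend total unimodularity to families of matrices for this purpose, and they and Sun, Shylo and Schaefer~\cite{sss} derive several sufficient conditions. Integrality is also known for particular models, such as the swing options of Bardou, Bouthemy and Pag\`es~\cite{bbp} and the inventory models of Chen, Dawande and Janakiraman~\cite{cdj}. But the extensive form changes with the tree, typically grows exponentially with $T$, and is infinite for continuous distributions. We are not aware of an earlier structural description of the matrices that work for all distributions, or of an efficient test for them.

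Our main result, Theorem~\ref{main}, gives both. It reduces the question on all filtered probability spaces to a single tree with $2T+1$ scenarios, a number that does not depend on the dimensions of the blocks $A_t$. The reason is that each connected block of future decisions is forced to depend on the past through the differences $v_i\cdot x-v_j\cdot x$ of a few linear forms, and through all of these differences. Theorem~\ref{scalar} treats one decision per date. There, the threshold construction of \cite{pen}, applied after a triangular change of variables, turns out to account for every exact problem, even if the constraints are deterministic as in optimal stopping.

The proofs use the induced constraints of stochastic programming (see Rockafellar and Wets~\cite{rw}) together with several ideas from combinatorics. That the edge vectors of a simplex form a maximal unimodular set is due to Heller~\cite{hel}. Our way of gluing blocks is a case of Brylawski's generalized parallel connection~\cite{bry}. Lemma~\ref{ears} is a version of the ear decomposition of a connected matroid; see Coullard and Hellerstein~\cite{ch}. The appearance of graphs in Theorem~\ref{scalar} parallels Ziegler's results on binary supersolvable matroids~\cite{zie}. The facts we need from these four works are proved below.

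Section~\ref{sec:d} sets up the duality and states the two theorems. Sections~\ref{sec:or} and~\ref{sec:mf} apply them to resource allocation and option pricing. Section~\ref{sec:ind} studies induced constraints, and Section~\ref{sec:pf} completes the proofs.

\section{Duality with integer strategies}\label{sec:d}

Let $n=n_0+\dots+n_T$ and let $\N$ be the space of adapted processes with $x_t\in\R^{n_t}$. We write $E_t$ for the conditional expectation given $\F_t$ and fix conjugate exponents $p,q\in[1,\infty]$. The data of \eqref{p} are {\em admissible} if $c\in L^q$ is adapted, $l\le r$ are adapted integer-valued processes in $L^p$, and $u\in L^p$ is integer-valued. The {\em dual value} is
\begin{equation}\label{d}
\sup_{y\in L^q_+}E\Big[u\cdot y+\sum_{t=0}^T\ \min_{l_t\le\xi\le r_t}(c_t+A_t^*E_ty)\cdot\xi\Big],
\end{equation}
where $A_t^*$ is the transpose. The {\em relaxation} of \eqref{p} has $\N$ in place of $\N_\Z$.

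\begin{lemma}\label{relax}
The dual value equals the optimal value of the relaxation.
\end{lemma}

\begin{proof}
The convex set $X=\{x\in\N\mid l\le x\le r\}$ is $\sigma(L^p,L^q)$-compact, since it is a continuous affine image of the weak*-compact set of adapted processes with components in $[0,1]$. The function $E[c\cdot x+y\cdot(Ax+u)]$ on $X\times L^q_+$ is affine in each argument and continuous in $x$. By the minimax theorem~\cite{fan}, the minimum over $x$ and the supremum over $y$ commute. Taking the supremum first gives the relaxation. Conditioning the term in $x_t$ on $\F_t$ and minimizing first gives \eqref{d}.
\end{proof}

We call $A$, with its division of the columns into dates, {\em exact} if the optimal value of \eqref{p} equals \eqref{d} on every filtered probability space and for all admissible data.

Let $\A\subset\Z^n$ consist of the nonzero rows of $A$, the unit vectors $e_j$, and the negatives of all these. A {\em rounding} for $A$ is a Borel map $z:\R^n\times[0,1)^{T+1}\to\Z^n$ such that $z_t(x,\theta)$ depends on $x$ only through $x_0,\dots,x_t$, and
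\begin{equation}\label{round}
\int z(x,\theta)\,d\theta=x,\qquad \lfloor a\cdot x\rfloor\le a\cdot z(x,\theta)\le\lceil a\cdot x\rceil\quad\forall a\in\A.
\end{equation}

\begin{lemma}\label{costs}
Assume that $A$ has a rounding, and let
\[
h(x,\omega)=\sum_{a\in\A}\phi_a(a\cdot x,\omega),
\]
where $\phi_a(\cdot,\omega)$ is the piecewise linear interpolation of measurable values $\phi_a(k,\omega)\in(-\infty,\infty]$, $k\in\Z$. If $h$ is bounded below by an integrable random variable, then for every $x\in\N$ there is an $x'\in\N_\Z$ with $Eh(x')\le Eh(x)$. In particular, $A$ is exact.
\end{lemma}

\begin{proof}
By \eqref{round}, $\int h(z(x,\theta),\omega)\,d\theta=h(x,\omega)$. For $x\in\N$ and fixed $\theta$, the process $z(x,\theta)$ is in $\N_\Z$. Tonelli's theorem gives $\int Eh(z(x,\theta))\,d\theta=Eh(x)$, so some $\theta$ has the required property. The objective of \eqref{p}, with the constraints written as infinite penalties, is of this form. The last claim thus follows from Lemma~\ref{relax}.
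\end{proof}

When the $\phi_a$ are convex, Lemma~\ref{costs} makes the duality theory of \cite{pen,pp12,pp22} available for the minimization of $Eh$ over $\N_\Z$. Three more notions are needed for the main result.

The {\em comb} is the space $\Omega=\{*\}\cup(\{1,\dots,T\}\times\{1,2\})$ with the uniform measure, where $\F_t$ is generated by the singletons $\{(s,i)\}$ with $s\le t$. Thus two scenarios leave the main scenario $*$ at each date $t\ge1$. An adapted process consists of the vector $x(*)\in\R^n$ and, for each scenario $(t,i)$, a {\em private} copy of $(x_t,\dots,x_T)$. We denote by $A^\sharp$ the matrix of $x\mapsto(Ax(\omega))_{\omega\in\Omega}$ in these coordinates.

Let $V_t\subset\R^n$ be the subspace of vectors whose components of dates $t,\dots,T$ vanish, so that $V_0=\{0\}$ and $V_{T+1}=\R^n$. A {\em circuit modulo} a rational subspace $V$ is a minimal set $C$ of integer vectors that is linearly dependent modulo $V$. Up to sign, there is a unique vector $\lambda$ of coprime integers with $\sum_{a\in C}\lambda_aa\in V$. We say that $C$ {\em induces} the vectors $\pm\sum_{a\in C}\lambda_aa$. Let $I_t(S)$ be the set of nonzero vectors induced by circuits modulo $V_t$ contained in $S$. These are the rows obtained from $S$ by eliminating $x_t,\dots,x_T$. We put
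\[
\hat\A=\A\cup I_1(\A)\cup\dots\cup I_T(\A).
\]
A set of vectors is called totally unimodular if the matrix with these rows is.

A {\em simplex system} is a set of integer vectors of the form $K=\{v_i-v_j\mid i\ne j\}$, where the {\em vertices} $v_0,\dots,v_k$ are affinely independent. It is empty when $k=0$. A finite symmetric set $\B\subset\Z^n\setminus\{0\}$ is a {\em simplicial sum} if the coordinates can be partitioned into groups $J$, each within one date, and $\B$ into corresponding blocks $\B_J$, so that the following holds. For a group $J$ of date $t$, the block $\B_J$ is disjoint from $V_t$, and there is a simplex system $K_J\subset\B\cap V_t$, with vertices $v_0,\dots,v_k$, such that the elements of $\B_J\cup K_J$ are linear combinations of
\begin{equation}\label{local}
e_j\ \ (j\in J),\qquad v_i-v_0\ \ (i=1,\dots,k)
\end{equation}
whose coefficients form a totally unimodular matrix. In other words, $\B$ is built forward in time by attaching totally unimodular blocks along complete graphs that are already present.

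\begin{theorem}[Exact matrices]\label{main}
The following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is exact.
\item[(b)] $A$ has a rounding.
\item[(c)] $A^\sharp$ is totally unimodular.
\item[(d)] $\hat\A$ is totally unimodular.
\item[(e)] $\A$ is contained in a simplicial sum.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf}.

\begin{corollary}[Three scenarios]\label{three}
Exactness can be decided in time polynomial in the size of $A$. If $T=1$, then $A$ is exact if and only if
\[
\begin{bmatrix}A_0&A_1&0&0\\A_0&0&A_1&0\\A_0&0&0&A_1\end{bmatrix}
\]
is totally unimodular.
\end{corollary}

\begin{proof}
The dimensions of $A^\sharp$ are at most $2T+1$ times those of $A$, and total unimodularity can be tested in polynomial time \cite[Theorem~20.3]{sch}. For $T=1$, the displayed matrix is $A^\sharp$.
\end{proof}

A {\em growing tree} has nodes $-1,0,\dots,T$ and oriented edges $0,\dots,T$, where edge $t$ joins node $t$ to an earlier node, in either direction. The {\em incidence vector} of a path has $1$ for the edges traversed forward, $-1$ for those traversed backward and $0$ elsewhere.

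\begin{theorem}[One decision per date]\label{scalar}
If $n_t=1$ for all $t$, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is exact.
\item[(b)] On every finite filtered probability space, for every adapted $c$ and all constant integers $\beta_a$, the minimum of $E[c\cdot x]$ over
\[
\{x\in\N\mid a\cdot x\le\beta_a\ \ \forall a\in\A\}
\]
is attained in $\N_\Z$ whenever this set is nonempty.
\item[(c)] There is a growing tree in which every nonzero row of $A$ is the incidence vector of a path.
\end{enumerate}
\end{theorem}

This too is proved in Section~\ref{sec:pf}.

\begin{remark}
Like the Hoffman--Kruskal theorem, both results concern all integer right-hand sides. A particular right-hand side may give no gap although $A$ is not exact. Condition (b) of Theorem~\ref{scalar} makes sense for arbitrary $n_t$, and exactness implies it. We do not know whether the converse holds when some $n_t>1$.
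\end{remark}

\section{Examples from resource allocation}\label{sec:or}

In the examples, rows are written as linear forms. The first one shows that the number of scenarios in Corollary~\ref{three} is optimal.

\begin{example}[Transshipment]
Stocks $s_1,s_2,s_3$ are placed at three locations at date $0$. Amounts $b_1,b_2,b_3$ are shipped around the triangle at date $1$, once demand is known. The rows are the final stocks
\[
s_1+b_1-b_2,\qquad s_2+b_2-b_3,\qquad s_3+b_3-b_1.
\]
In the extensive form with two scenarios, change the sign of the rows of the second scenario. Every column then has one entry $1$ and one entry $-1$, so the matrix is totally unimodular and there is no gap. On the other hand, the first two rows form a circuit with $b_1$ and $b_3$, and it induces $s_1+s_2$. By symmetry $s_2+s_3$ and $s_1+s_3$ are induced as well. These three rows have determinant $\pm2$, so $A$ is not exact.
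\end{example}

The next example determines when martingale prices value a stock of indivisible resources correctly.

\begin{example}[Bid prices]
Let $\D\subset\Z^m$ be a finite set of products, each given by its use of $m$ resources, and suppose that $\D$ contains the unit vectors. At date $t$ one decides how many units of a product $A_t\in\D$ to sell, up to a random demand $r_t$. Call a product a {\em bundle} if it has at least two nonzero entries. We claim that {\em all matrices with columns from $\D$ are exact, for every horizon and order, if and only if all entries are $0$ or $\pm1$ and any two bundles either have disjoint supports or agree up to sign.}

Suppose that the condition holds. Build a tree with one branch from the node $-1$ for each product, identifying $d$ with $-d$, and let edge $t$ extend the branch of $A_t$. Let $X_d$ be the net amount of $d$ sold. Row $i$ is either $X_{e_i}$ or $X_{e_i}+d_iX_d$ for the unique bundle $d$ that uses resource $i$. The branch of $e_i$ occurs in no other row, so the edges can be oriented to make every row a path. Theorem~\ref{scalar} applies.

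Conversely, total unimodularity forces entries $0$ or $\pm1$, and it forces two products to be proportional on their common support. Suppose that two bundles $d,d'$ overlap and have different supports. By Theorem~\ref{main}(c), we may delete rows and change the signs of rows and columns. This reduces the situation to $m=3$, $d=(1,1,0)$ and $d'=(0,1,1)$ or $(1,1,1)$. Take the columns $e_1,e_3,e_2,d,d'$ in this order, with variables $s_1,s_3,s_2,b,b'$.

In the first case the rows are $s_1+b$, $s_2+b+b'$ and $s_3+b'$. Eliminating $(b,b')$ gives $s_2-s_1$ and $s_2-s_3$, and eliminating $(s_2,b,b')$ gives $s_1+s_3$. In the second case the rows are $s_1+b+b'$, $s_2+b+b'$ and $s_3+b'$. Eliminating $b'$ gives $s_1+b$ and $s_2-s_3+b$, and eliminating $(b,b')$ gives $s_1-s_3$. In both cases the three induced rows have a minor $\pm2$, so Theorem~\ref{main}(d) fails.
\end{example}

\section{Examples from option pricing}\label{sec:mf}

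Consider a contract that pays $Z_t$ for each unit exercised at date $t$, where $Z\in L^q$ is adapted. The holder maximizes $E\sum_tZ_tx_t$ over integer strategies with $0\le x_t\le r_t$, subject to volume limits.

\begin{example}[Limits on time windows]
Suppose that $\sum_{t\in W}x_t\le L_W$ for a family of intervals $W$ of dates, with integer limits $L_W\in L^p$. The rows are paths in the tree where edge $t$ leads from $t-1$ to $t$. The value of the contract is therefore
\[
\inf_{y\in L^q_+}E\Big[\sum_WL_Wy^W+\sum_{t=0}^Tr_t\Big(Z_t-\sum_{W\ni t}E_ty^W\Big)^+\Big],
\]
with one martingale for each window. A single window with limit $1$ is optimal stopping. The rounding in the proof of Theorem~\ref{scalar} then stops when $x_0+\dots+x_t$ reaches a threshold, which is the construction of \cite[Example~4]{pen}. Limits on the total volume give the swing options of \cite{bbp}.
\end{example}

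A small change in the contract can destroy exactness.

\begin{example}[Peak and off-peak volumes]
Suppose that each month has a peak date followed by an off-peak date. The contract puts upper and lower limits on the volume of each month, on the total peak volume and on the total off-peak volume. Then $A$ is the incidence matrix of a bipartite graph, so it is totally unimodular.

With two months, the rows $x_0+x_1$, $x_2+x_3$, $x_0+x_2$ and $x_1+x_3$ are paths in a star whose edges $0,3$ point to the center and $1,2$ away from it. Thus $A$ is exact.

With three months, $\{0,2,4\}$ and $\{1,3,5\}$ would have to be edge-disjoint paths in a tree, so they would share at most one node. Each of the pairs $\{0,1\}$, $\{2,3\}$ and $\{4,5\}$ would have to meet at that node. This is impossible, because a path has at most two edges at a node. By Theorem~\ref{scalar}, there are deterministic integer limits and a payoff process for which fractional exercise is worth strictly more than every integer strategy.
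\end{example}

\section{Some properties of induced constraints}\label{sec:ind}

For a finite set $X\subset\Z^N$, let $\lat X$ be the lattice of its integer combinations. A lattice $L\subset\Z^N$ is {\em saturated} if $L=\Z^N\cap\lin L$. The intersection of a saturated lattice with a subspace is saturated. A finite set is {\em unimodular} if each of its subsets generates a saturated lattice. For a set that contains the unit vectors this is the same as total unimodularity, since both mean that any $N$ linearly independent elements have determinant $\pm1$.

\begin{lemma}\label{gen}
Let $W$ be a rational subspace and let $\B\subset\Z^N$ be finite. Assume that $\lat X+(W\cap\Z^N)$ is saturated for every $X\subset\B$. Then the circuits of $\B$ modulo $W$ have coefficients $\pm1$, and $\lat X\cap W$ is generated by the vectors induced by the circuits in $X$.
\end{lemma}

\begin{proof}
Take a maximal subset of $X$ that is independent modulo $W$. By the assumption, every other element of $X$ is an integer combination of it modulo $W$. These relations are supported on circuits, and they generate all integer dependences of $X$ modulo $W$. When $X$ is a circuit, any of its elements can be the one left out, so all its coefficients are $\pm1$.
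\end{proof}

In particular, if $\B\subset\Z^n$ is unimodular and contains the unit vectors, then
\begin{equation}\label{lam}
\Lambda_t(S):=\lat S\cap V_t=\lat{I_t(S)}\qquad\forall S\subset\B.
\end{equation}

Let $K$ be a simplex system with vertices $v_0,\dots,v_k$. Every element of $\lat K$ can be written uniquely as $\sum_i\gamma_iv_i$ with integers $\gamma_i$ of sum zero. A subset of $K$ defines a graph on the vertices, and it generates those elements whose coefficients sum to zero on each component of the graph. Hence $K$ is unimodular if $\lat K$ is saturated. For $Q\subset\{0,\dots,k\}$, let $K_Q=\{v_i-v_j\mid i,j\in Q,\ i\ne j\}$.

\begin{lemma}\label{simplex}
Let $K$ be a simplex system.
\begin{enumerate}
\item[(i)] If $0\ne w\in\lat K$ and $\lat{\{w\}\cup K_Q\cup K_{Q^c}}$ is saturated for every $Q$, then $w\in K$.
\item[(ii)] A set of points whose nonzero differences all belong to $K$ is contained in a translate of $\{v_0,\dots,v_k\}$ or of $\{-v_0,\dots,-v_k\}$. In particular, every simplex system contained in $K$ is of the form $K_Q$.
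\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $w=\sum_i\gamma_iv_i$ and take $Q=\{i\mid\gamma_i>0\}$. The lattice in question has index $\sum_{i\in Q}\gamma_i$ in $\lat K$. Since it is saturated, this sum is $1$, which means that $w\in K$.

(ii) Translate one of the points to the origin. The others are of the form $v_i-v_j$. Two of them can differ by an element of $K$ only if they have the same $i$ or the same $j$. Ordered pairs that pairwise agree in one position all agree in the same position, and the claim follows.
\end{proof}

The next lemma will allow two scenarios to stand in for a whole simplex system.

\begin{lemma}\label{glue}
Let $K\subset\Z^N$ be a simplex system with span $W$, and let $\B\subset\Z^N$ be finite. Assume that $\lat{X\cup K_Q\cup K_{Q^c}}$ is saturated for every $X\subset\B$ and every $Q$. Then every nonzero vector induced by a circuit of $\B$ modulo $W$ belongs to $K$, and $\B\cup K$ is unimodular.
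\end{lemma}

\begin{proof}
The case $Q=\emptyset$ shows that $\lat K=W\cap\Z^N$ and that Lemma~\ref{gen} applies. If a circuit $C$ induces $w\ne0$, then
\[
\lat{\{w\}\cup K_Q\cup K_{Q^c}}=\lat{C\cup K_Q\cup K_{Q^c}}\cap W
\]
is saturated for every $Q$, so $w\in K$ by Lemma~\ref{simplex}.

Now let $L=\lat{X\cup Y}$ with $X\subset\B$ and $Y\subset K$. By Lemma~\ref{gen} and the first claim, $L\cap W$ is generated by elements of $K$, so it is saturated. Let $\xi$ be an integer vector in $\lin L$. Since $L+\lat K=\lat{X\cup K}$ is saturated, $\xi=\xi'+w$ with $\xi'\in L$ and $w\in\lat K$. Then $w$ is an integer vector in $W\cap\lin L=\lin(L\cap W)$, so $w\in L$ and $\xi\in L$.
\end{proof}

For the rest of this section, $t$ is fixed and circuits are taken modulo $V_t$ unless stated otherwise. A nonempty set $S$ is {\em connected} if any two of its elements, possibly equal, lie in a circuit contained in $S$. We use two standard facts \cite[Chapter~4]{oxl}. The union of two connected sets that meet is connected. A symmetric set is partitioned by its maximal connected subsets, called {\em components}, and their spans are independent modulo $V_t$.

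Let $Z(S)$ be the space of real dependences of $S$ modulo $V_t$, extended by zero outside $S$. It is spanned by the dependences of the circuits in $S$, and its image under $\lambda\mapsto\sum_a\lambda_aa$ is
\[
V_t\cap\lin S=\lin I_t(S).
\]
An {\em extension} of a connected set $S$ is a connected set $S'\supset S$ with $\dim Z(S')=\dim Z(S)+1$.

\begin{lemma}\label{ears}
Let $H$ be a finite connected set.
\begin{enumerate}
\item[(i)] $H$ can be reached from any connected subset by a chain of extensions.
\item[(ii)] For each $a\in H$, the dependences of the circuits of $H$ through $a$ span $Z(H)$.
\item[(iii)] If $S\subsetneq H$ is connected, then $Z(H)$ is the sum of the spaces $Z(S')$ over the extensions $S'\subset H$ of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S\subsetneq H$ be connected and let $C\subset H$ be a circuit that meets both $S$ and its complement. The set $C\setminus S$ is independent modulo $V_t$ and dependent modulo $V_t+\lin S$. Let $D\subset C\setminus S$ be a circuit modulo the latter space. Then $\dim Z(S\cup D)=\dim Z(S)+1$. A circuit of $S\cup D$ that is not contained in $S$ contains $D$, and it meets $S$ because $D$ is independent modulo $V_t$. So $S\cup D$ is an extension of $S$, which proves (i).

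The restriction of the dependence of $C$ to $C\setminus S$ is a linear combination of the dependences of such sets $D$. The dependence of $C$ therefore lies in the sum of the spaces $Z(S\cup D)$. Thus (iii) follows from (ii) with $a\in S$. To prove (ii), take a chain of extensions from a circuit through $a$ to $H$. Each extension contains a circuit through $a$ and a new element, and this circuit supplies the additional dimension.
\end{proof}

The following lemma is the core of the proof. The three sets in its hypothesis correspond to three scenarios.

\begin{lemma}\label{key}
Let $\B\subset\Z^n$ be unimodular and contain the unit vectors. Assume that
\begin{equation}\label{H}
\lat X+\Lambda_t(S_1)+\Lambda_t(S_2)+\Lambda_t(S_3)\quad\text{is saturated}
\end{equation}
for all $S_1,S_2,S_3\subset\B$ and every set $X$ of unit vectors in $V_t$. Then, for every connected $H\subset\B$,
\begin{enumerate}
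\item[(i)] $I_t(H)$ is a simplex system $K$;
\item[(ii)] for every $Q$ with $|Q|\ge2$ there is a connected $S\subset H$ with $I_t(S)=K_Q$.
\end{enumerate}
\end{lemma}

For $|Q|\le1$ we have $K_Q=\emptyset=I_t(\emptyset)$, so every $\lat{K_Q}$ is of the form $\Lambda_t(S)$ with $S\subset H$.

\begin{proof}
{\em Step 1: (ii) holds for $H$ if (i) holds for all its connected subsets.} We can remove one vertex at a time, so it suffices to treat $Q=\{1,\dots,k\}$ with $k\ge2$. Let $S\subset H$ be maximal among the connected sets with $\emptyset\ne I_t(S)\subset K_Q$. Such sets exist, for instance a circuit that induces $v_1-v_2$. By Lemma~\ref{simplex}(ii), $I_t(S)=K_{Q'}$ for some $Q'\subset Q$. An extension $S'\subset H$ of $S$ adds at most one vertex to $Q'$, and by maximality it adds the vertex $0$. So $I_t(S')=K_{Q'\cup\{0\}}$ for every such $S'$. By Lemma~\ref{ears}(iii), this set has the same span as $K$, whence $Q'=Q$.

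{\em Step 2: the induction.} We prove (i) by induction on $|H|$. It is clear for a circuit. Otherwise $H$ is an extension of a connected set $H'$, to which (i) and (ii) apply. From now on, let $K=I_t(H')$, with vertices $v_0,\dots,v_k$ and span $W$, and let $K_{-j}$ be the subsystem that omits the vertex $j$.

Fix $a\in H\setminus H'$, so that $Z(H')=\{\lambda\in Z(H)\mid\lambda_a=0\}$. Let $R$ be the set of vectors induced by the circuits of $H$ through $a$, with the sign fixed by $\lambda_a=1$. Then
\[
I_t(H)=(K\cup R\cup(-R))\setminus\{0\}.
\]
Differences of elements of $R$ lie in $\Lambda_t(H')=\lat K$. By Lemma~\ref{ears}(ii), the affine hull of $R$ is a translate of $W$. For $w\in R$ we have $\Z w=\Lambda_t(C)$, where $C$ is a circuit inducing $w$.

Suppose first that $R\subset W$. Then $R\subset\lat K$, because $\lat K$ is saturated by \eqref{H}. Applying \eqref{H} to $\Z w$, $\lat{K_Q}$ and $\lat{K_{Q^c}}$, we get from Lemma~\ref{simplex}(i) that $R\subset K\cup\{0\}$. Thus $I_t(H)=K$.

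Suppose now that $R\cap W=\emptyset$. If $k=0$, then $R$ is a single vector and we are done, so let $k\ge1$. Take $w,w'\in R$ and write $w-w'=\sum_i\gamma_iv_i$. By \eqref{H}, the lattice
\[
\Z(w-w')+\lat{K_{-j}}=(\Z w+\Z w'+\lat{K_{-j}})\cap W
\]
is saturated. If $\gamma_j\neq0$, it has index $|\gamma_j|$ in $\lat K$. Hence $|\gamma_j|\le1$ for all $j$, $w$ and $w'$. It follows that
\[
R=\Big\{o+\sum_{i\in M}v_i\ \Big|\ M\in\M\Big\}
\]
for a vector $o$ and a family $\M$ of subsets of $\{0,\dots,k\}$ with a common cardinality $s$. Since $R$ has affine dimension $k$, we have $1\le s\le k$. If $s=1$ or $s=k$, then $\M$ consists of all sets of that size. In this case $I_t(H)$ is the simplex system with the additional vertex $-o$ or $o+\sum_iv_i$, respectively. It remains to exclude $2\le s\le k-1$, which we assume from here on. In particular, $k\ge3$.

{\em Step 3: $\M$ contains almost all pairs.} Fix $j$ and take a connected $S\subset H'$ with $I_t(S)=K_{-j}$. By Lemma~\ref{ears}(iii), some extension $S'\subset H$ of $S$ contains $a$. Then $I_t(S')$ meets $R$ and spans a space of dimension $k$, whereas $I_t(H)$ spans one of dimension $k+1$. So $S'\ne H$, and $I_t(S')$ is a simplex system by induction. By Lemma~\ref{simplex}(ii), we can take its vertices to be the $v_i$ with $i\ne j$ and one more point $v$. The vectors $v_i-v$, $i\neq j$, lie in one coset of $W$ other than $W$, so they all belong to $R$ or all to $-R$. As $2\le s\le k-1$, this means that either
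\begin{itemize}
\item $s=2$ and $\M$ contains all pairs $\{i,j\}$ with $i\ne j$, or
\item $s=k-1$ and $\M$ contains the complements of all these pairs.
\end{itemize}
Replacing every $v_i$ by $-v_i$ complements the members of $\M$, so we may assume that $s=2$. If $k\ge4$, the first alternative holds for every $j$, and $\M$ contains all pairs. If $k=3$, then for each $j$ it contains either all pairs with $j$ or all pairs without $j$. At most one pair can then be missing, since two distinct pairs are distinguished by some $j$. After renumbering, $\M$ contains all pairs in $\{0,1,2,3\}$, except possibly $\{2,3\}$.

{\em Step 4: the contradiction.} Translate the vertices by $o/2$, so that $o=0$. They are then linearly independent, because $R\cap W=\emptyset$. The set $I_t(H)$ contains $v_i\pm v_j$ for all distinct $i,j\le3$, except possibly $v_2+v_3$. The saturated lattice $\Lambda_t(H)$ consists of the integer combinations of $v_0,\dots,v_k$ with even coefficient sum. For $U=\lin\{v_0,\dots,v_3\}$ we thus have
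\[
U\cap\Z^n=\Big\{\sum_{i=0}^3\gamma_iv_i\ \Big|\ \gamma\in\Z^4,\ \sum_{i=0}^3\gamma_i\text{ is even}\Big\}.
\]
Let $b=\sum_i\gamma_iv_i$ be a nonzero vector of $U$ whose support in the standard coordinates is minimal, scaled to have coprime integer entries. If $X$ is the set of unit vectors in this support, then $X\subset V_t$ and $\lat X\cap U=\Z b$. Intersecting \eqref{H} with $U$, we see that $b$ and any three vectors of $I_t(H)\cap U$ generate a saturated lattice.

Let $\{i,j,i',j'\}=\{0,1,2,3\}$. The linear form $\gamma_i\pm\gamma_j$ maps $U\cap\Z^n$ onto $\Z$, and its kernel is spanned by
\[
v_i\mp v_j,\qquad v_{i'}+v_{j'},\qquad v_{i'}-v_{j'}.
\]
Whenever these three vectors are in $I_t(H)$, saturation forces the value of the form at $b$ to be $0$ or $\pm1$. Consequently
\[
|\gamma_i|+|\gamma_j|\le1\quad\text{for }i\in\{0,1\},\ j\in\{2,3\},\qquad|\gamma_2+\gamma_3|\le1.
\]
The first inequalities give $\gamma_0=\gamma_1=0$ or $\gamma_2=\gamma_3=0$. In both cases $\gamma_2+\gamma_3$ is even, so it is zero. Thus all vectors of minimal support in $U$ lie in one hyperplane of $U$. This is impossible, since every subspace is spanned by its nonzero vectors of minimal support.
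\end{proof}

\section{Proofs of the exactness criteria}\label{sec:pf}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{costs} gives (b)$\Rightarrow$(a).

(a)$\Rightarrow$(c). Suppose that $A^\sharp$ is not totally unimodular. By the Hoffman--Kruskal theorem \cite[Corollary~19.2a]{sch}, the polyhedron $\{\xi\ge0\mid A^\sharp\xi+u\le0\}$ has a noninteger vertex for some integer vector $u$. On the comb, take $l=0$ and $r$ so large that the vertex is feasible in the relaxation. Every linear function of $\xi$ is of the form $E[c\cdot x]$ with $c$ adapted, so we can make the vertex the unique minimizer. There are finitely many feasible integer strategies, so the value of \eqref{p} exceeds that of the relaxation. By Lemma~\ref{relax}, $A$ is not exact.

(c)$\Rightarrow$(d). Identify $\R^n$ with the coordinate subspace of the main scenario. For $S\subset\A$, let $S^{t,i}$ be its copy in scenario $(t,i)$. The union $\U$ of $\A$ and all the sets $\A^{t,i}$ consists, up to sign, of the nonzero rows of $A^\sharp$ and the unit vectors. Thus $\U$ is unimodular. If $X$ is a set of unit vectors in $V_t$, then
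\[
\lat{X\cup S_1\cup S_2^{t,1}\cup S_3^{t,2}}\cap V_t=\lat X+\Lambda_t(S_1)+\Lambda_t(S_2)+\Lambda_t(S_3),
\]
because the three scenarios use disjoint coordinates from date $t$ on. So Lemma~\ref{key} applies to $\A$ for every $t\ge1$.

We go through all pairs $(t,H)$, where $t\ge1$ and $H$ is a component of $\A\setminus V_t$ modulo $V_t$. For each pair in turn, we replace $H^{t,1}\cup H^{t,2}$ in $\U$ by the simplex system $K=I_t(H)$. The final set is $\hat\A$, so it suffices to show that each replacement preserves unimodularity.

Let $\B$ be the current set with $H^{t,1}\cup H^{t,2}$ removed, and let $U=\lin\B$, which contains $\R^n$. The only elements of $\B$ that involve the private coordinates of scenario $(t,i)$ are copies of elements of the other components. Since the spans of the components are independent modulo $V_t$,
\[
\lat{X\cup S_1^{t,1}\cup S_2^{t,2}}\cap U=\lat X+\Lambda_t(S_1)+\Lambda_t(S_2)
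\]
for all $X\subset\B$ and $S_1,S_2\subset H$. The left side is saturated. By Lemma~\ref{key}(ii), we can choose $S_1$ and $S_2$ to make the right side $\lat{X\cup K_Q\cup K_{Q^c}}$ for any given $Q$. Lemma~\ref{glue} now shows that $\B\cup K$ is unimodular.

(d)$\Rightarrow$(e). We first prove that
\begin{equation}\label{closed}
I_t(\hat\A)\subset\hat\A\qquad\text{for all }t.
\end{equation}
By (d) and \eqref{lam}, $\A$ satisfies \eqref{H}. So $I_t(H)$ is a simplex system for each component $H$ of $\A\setminus V_t$.

Every $w\in\hat\A\setminus V_t$ lies in the span of one component. This is clear if $w\in\A$. Otherwise $w$ is induced by a circuit $C\subset\A\setminus V_s$ modulo $V_s$ for some $s>t$. Together with the unit vectors $e_j\notin V_t$ for which $w_j\ne0$, the set $C$ forms a circuit modulo $V_t$. Hence $C$ lies in one component, and $w$ in its span.

The spans of the components are independent modulo $V_t$, so a circuit $C$ of $\hat\A\setminus V_t$ modulo $V_t$ lies in $\lin H$ for one component $H$. With $K=I_t(H)$ we have $V_t\cap\lin H=\lin K$, so $C$ is a circuit modulo $\lin K$. Since $K\subset\hat\A$ and $\hat\A$ is unimodular, Lemma~\ref{glue} shows that $C$ induces only elements of $K\cup\{0\}$. The other circuits of $\hat\A$ are single elements of $V_t$, which induce themselves. This proves \eqref{closed}.

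By \eqref{lam} and \eqref{closed}, the set $\B=\hat\A$ satisfies \eqref{H} as well. Take as blocks of date $t$ the components of $(\B\cap V_{t+1})\setminus V_t$ modulo $V_t$. An element $a$ is in the same component as each unit vector $e_j$ of date $t$ with $a_j\ne0$. The blocks $\B_J$ therefore correspond to a partition of the coordinates of date $t$ into groups $J$. By Lemma~\ref{key} and \eqref{closed}, $K_J=I_t(\B_J)$ is a simplex system in $\B\cap V_t$. For $a\in\B_J$,
\[
a-\sum_{j\in J}a_je_j\in\Lambda_t(\B_J)=\lat{K_J}.
\]
The unimodular set $\B_J\cup K_J$ thus contains the basis \eqref{local} of the lattice it generates, so it is totally unimodular in that basis. Hence $\B$ is a simplicial sum.

(e)$\Rightarrow$(b). Let $\B\supset\A$ be a simplicial sum and put $\B^t=\B\cap V_{t+1}$. The date-$t$ parts of the elements of $\B^t$ form, apart from zero rows, a block diagonal matrix with totally unimodular blocks. This matrix is totally unimodular. A circuit of $\B^t$ modulo $V_t$ is a single element of $V_t$ or lies in one block $\B_J$. Lemma~\ref{glue}, applied in the coordinates \eqref{local}, gives
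\begin{equation}\label{step}
I_t(\B^t)\subset\B^{t-1}.
\end{equation}

Given $x\in\R^n$, write $x^t=(x_0,\dots,x_t)$ and $\beta_a=\lceil a\cdot x\rceil$. We construct integer vectors $z^t$ recursively, depending only on $x^t$ and $\theta_0,\dots,\theta_t$, with mean $x^t$ and with $a\cdot z^t\le\beta_a$ for all $a\in\B^t$. Since $\B$ is symmetric, $z^T$ will satisfy \eqref{round}.

Assume that $z^{t-1}$ has been constructed; for $t=0$ it is empty. The point $x_t$ belongs to
\[
F=\{\xi\in\R^{n_t}\mid a\cdot(x^{t-1},\xi)\le\beta_a\ \ \forall a\in\B^t\},
\]
which is a polytope because $\B$ contains $\pm e_j$. A vertex of $F$ is determined by $n_t$ active rows $a_i$ that are independent modulo $V_t$. For an arbitrary past $\zeta$, let $\xi(\zeta)$ be the solution of the equations $a_i\cdot(\zeta,\xi)=\beta_{a_i}$. This map is affine, and by total unimodularity it takes integer vectors to integer vectors.

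For $a\in\B^t$ there are integers $\mu_i$ with $a'=a-\sum_i\mu_ia_i\in V_t$. The vector $a'$ is zero or is induced by a circuit, so $a'\in\B^{t-1}\cup\{0\}$ by \eqref{step}. We have
\[
a\cdot(\zeta,\xi(\zeta))=a'\cdot\zeta+\sum_i\mu_i\beta_{a_i}.
\]
At $\zeta=x^{t-1}$ this is at most $\beta_a$. Since the $\beta$'s and $\mu$'s are integers and $a'\cdot z^{t-1}\le\lceil a'\cdot x^{t-1}\rceil$, it is at most $\beta_a$ at $\zeta=z^{t-1}$ too.

Write $x_t=\sum_k\alpha_k\xi^k(x^{t-1})$ as a convex combination of affinely independent vertices of $F$, where $\xi^k$ are the corresponding affine maps. Use $\theta_t$ to select $k$ with probability $\alpha_k$, and set $z_t=\xi^k(z^{t-1})$. This satisfies the required inequalities. Its mean is $x_t$, because $k$ is independent of $z^{t-1}$ and the maps are affine. There are finitely many possible lists of active rows for the vertices, and always using the first suitable one makes the construction Borel in $x^t$.
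\end{proof}

The second theorem has a direct proof, which does not use Section~\ref{sec:ind}.

\begin{proof}[Proof of Theorem~\ref{scalar}]
(c)$\Rightarrow$(a) and (c)$\Rightarrow$(b). Let $w_t$ be the incidence vector of the path from $-1$ to $t$, and let $w_{-1}=0$. The matrix with rows $w_0,\dots,w_T$ is triangular with diagonal entries $\pm1$. The equations
\[
w_t\cdot z=\lfloor w_t\cdot x+\theta_0\rfloor,\qquad t=0,\dots,T,
\]
thus define an integer vector $z$ with mean $x$, and $z_t$ does not depend on $x_{t+1},\dots,x_T$. Every $a\in\A$ is a difference $w_s-w_t$, so $|a\cdot z-a\cdot x|<1$. Hence $z$ is a rounding, and Lemma~\ref{costs} gives (a) and (b).

(a)$\Rightarrow$(b). The argument for (a)$\Rightarrow$(c) in Theorem~\ref{main} shows that the extensive form of $A$ is totally unimodular on every finite space. The polytopes in (b) therefore have integer vertices.

(b)$\Rightarrow$(c). We use (b) in the following form.
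\begin{quote}
$(*)$ Suppose that a strategy on a finite space satisfies some constraints $a\cdot x\le\beta$, with $a\in\A$ and constant integers $\beta$, and is determined by the active ones. Then it is integer.
\end{quote}
Indeed, it is a vertex of the polytope in (b) once the remaining $\beta_a$ are taken large, so it is the unique minimizer for some $c$. With one scenario and all variables but one fixed at zero, $(*)$ shows that the entries of $A$ are $0$ or $\pm1$.

Going backward from $t=T+1$ to $t=0$, we construct a partition of $\{t,\dots,T\}$ into {\em clusters} and integer vectors $w_s\in\pm e_s+V_s$, $s\ge t$, with two properties.
\begin{itemize}
\item Up to sign, every element of $\A\setminus V_t$ is either an {\em inner row} $w_s-w_{s'}$, with $s$ and $s'$ in one cluster, or of the form $w_s-v$ with $v\in V_t$. In the second case, $v$ is called a {\em terminal} of the cluster of $s$.
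\item Each cluster is connected as a graph whose edges are its inner rows.
\end{itemize}
There is nothing to construct for $t=T+1$. For $t=0$ all terminals vanish, so every element of $\A$ is a difference of two of the vectors $w_{-1}=0,w_0,\dots,w_T$. In particular, each $e_t$ equals $\pm(w_t-w_s)$ for some $s<t$. These relations define a growing tree in which the differences are the incidence vectors of paths, which proves (c).

Suppose that the construction has been made for $t+1$. In any one cluster, we may change the sign of all its vectors $w_s$ and all its terminals. We may also add the same integer vector of $V_{t+1}$ to all of them. We claim that, after such changes, every terminal either lies in $V_t$ or equals $e_t$. Given the claim, we set $w_t=e_t$ and merge $\{t\}$ with all clusters that have the terminal $e_t$. The elements of $\A$ in $V_{t+1}\setminus V_t$ have the form $\pm(w_t-v)$ with $v\in V_t$, so both properties hold for $t$.

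To prove the claim, fix a cluster $\Gamma$. Impose $x_s=0$ for all $s>t$ outside $\Gamma$, and require the inner rows of $\Gamma$ to vanish. The numbers $w_s\cdot x$, $s\in\Gamma$, then have a common value $\eta$. By triangularity, $x_0,\dots,x_t$ and $\eta$ can be chosen freely and determine $x$. In $(*)$ we may put constant integer bounds on $x_0,\dots,x_t$ and on $\eta-v\cdot x$ for each terminal $v$ of $\Gamma$.

Take one scenario and two terminals $v,v'$. Impose $\eta-v\cdot x=0$ and $\eta-v'\cdot x=1$, and fix all but one of $x_0,\dots,x_t$ at zero. Then $(*)$ shows that the entries of $v-v'$ are $0$ or $\pm1$. After a translation, all terminals of $\Gamma$ are therefore $0$--$1$ vectors. Divide them into two classes according to their entry at $t$. If one class has at most one member, a sign change and a translation give the claim.

Suppose then that each class has two distinct members. Choose a coordinate $i<t$ in which the two members with entry $0$ at $t$ differ, and a coordinate $j<t$ in which the other two differ. Take $i=j$ if possible. Otherwise the first pair agrees at $j$ and the second pair agrees at $i$. Fix the remaining variables before date $t$ at zero. After subtracting a common integer linear form in $x_i,x_j$ from $\eta$ and from the four values $v\cdot x$, these values are
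\[
0,\qquad\sigma,\qquad x_t,\qquad x_t+\sigma'.
\]
Here $\sigma=\pm x_i$ and $\sigma'=\pm x_j$, with $\sigma=\sigma'=x_i$ if $i=j$. Impose
\[
0\le\eta\le\sigma,\qquad x_t+\sigma'-1\le\eta\le x_t,\qquad x_t\le1.
\]
Take three scenarios that are indistinguishable before date $t$. The first is revealed at date $t$, and the other two at date $t+1$. Let $\sigma=\sigma'=\frac12$, and let $(x_t,\eta)$ be
\[
(1,\tfrac12),\qquad(\tfrac12,0),\qquad(\tfrac12,\tfrac12)
\]
in the three scenarios. This strategy is adapted and feasible. The active constraints give $\sigma=\sigma'$ in the first scenario, $x_t+\sigma'=1$ in the second and $x_t=\sigma$ in the third. Since $x_t$ is the same in the last two scenarios, these equations force $\sigma=\sigma'=\frac12$, and the active constraints then determine the whole strategy. It is not integer, which contradicts $(*)$ and proves the claim.
\end{proof}

\end{document}
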